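# HOW SLOW CAN THE GREEDY-PROMPT FLOW BE? EXACT WORST-CASE RATES FOR CONCAVE RETURNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy-prompt flow trains a policy on the prompt whose gradient improves the population return fastest. It is known to dominate vanilla gradient flow under steering and level-speed assumptions. We determine what it guarantees when the prompt returns are instead smooth, bounded, and concave on a region containing the trajectory. Suppose the initial distance to the optimum is at most $D$, the initial gap is at most $\Delta$, and no prompt return exceeds its value at the optimum by more than $\sigma$. If greedy always improves at least $\rho_{\min}>1$ times as fast as vanilla would from the same point, its gap at time $t$ is at most
$$\Big[\frac1\Delta+\frac{\rho_{\min}}{2\sigma}\log\Big(1+\frac{2\sigma t}{D^2}\Big)\Big]^{-1}.$$
When $\sigma+\rho_{\min}\Delta\le1$ and the dimension and smoothness constants are unrestricted, this is the exact worst case. It remains so if the steering assumption is required, with zero slack, along the greedy trajectory. Logarithmic convergence also occurs when one selects the better of just two prompts. For every pool size $B\ge2$ and horizon $T$, we construct an instance with $O(\log T)$ parameters and absolute smoothness constants on which, up to time $T$, vanilla has gap $e^{-\Omega(t)}$ and best-of-$B$ selection has gap $\Omega(1/\log t)$. Our instances use a continuum of prompts. The gap bounds transfer, without size estimates, to finite log-linear softmax problems with binary verifiers.

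## 1 INTRODUCTION

In reinforcement learning with verifiable rewards (RLVR), each prompt $x$ has a return $J_x(\theta)$, and training maximizes $J=\mathbb E_{x\sim d_0}J_x$. The paper *Greedy-Prompt Policy Gradient Flow* [Anonymous, 2026], which we call GPF, studies the dynamics
$$\dot\theta_t=\nabla J_{x^*}(\theta_t),\qquad x^*\in\arg\max_x\ \langle\nabla J_x(\theta_t),\nabla J(\theta_t)\rangle. \tag{1}$$
At every point this flow is at least as fast as vanilla gradient flow:
$$\frac{\mathrm d}{\mathrm dt}J(\theta_t)=\rho(\theta_t)\,\|\nabla J(\theta_t)\|^2,\qquad \rho\ge1. \tag{2}$$
GPF finds that most of the empirical gain survives when the update is divided by $\rho$, which points to motion orthogonal to $\nabla J$. It proves that both the raw and normalized flows stay ahead of vanilla if this motion steers favorably and the landscape satisfies a level-speed condition. Two questions remain: (1) how much does greedy selection guarantee on a benign landscape without these conditions? and (2) does favorable steering, or a smaller candidate pool, improve that guarantee?

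We answer both for concave returns. Vanilla flow then has gap $O(1/t)$, because it never moves away from the optimum. Greedy flow can move away, since a prompt may prefer a distant point to the population optimum. Bounded returns allow the squared distance to grow linearly in time, which leaves a guarantee of only $O(1/\log t)$.

This upper bound is elementary and looks wasteful, because it uses nothing about the maximization beyond Eq. 2. Our main result is that it cannot be improved. The difficulty is that greedy takes every available shortcut: a prompt meant to push the trajectory outward later must not be attractive earlier. We overcome this by showing that one extra parameter can dictate the ranking of the prompts while keeping every return concave. Our contributions are as follows:

- **A lifting theorem.** On a strongly concave instance, any smooth, nondegenerate selection schedule that strictly beats the local vanilla rate becomes greedy after one parameter is added. For the greedy oracle, a second parameter enforces GPF's steering assumption along the trajectory (Sec. 4).
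- **The exact worst case.** For $\sigma+\rho_{\min}\Delta\le1$, we find the worst-case gap of the raw and normalized flows over all concave instances, including constants (Sec. 5).
- **Two candidates suffice.** For every $B\ge2$, best-of-$B$ selection with exact gradients can need time $e^{\Omega(1/\varepsilon)}$ to reach gap $\varepsilon$, on a concave instance where vanilla needs $O(\log(1/\varepsilon))$. The instance has $O(1/\varepsilon)$ parameters and absolute smoothness constants (Sec. 6).

## 2 PRELIMINARIES

**Preliminaries and Related Work.** We use GPF's contextual-bandit model and compare flows on its common learning-rate clock. Apart from GPF, the closest results are one-step gains for gradient-aligned selection [Fan et al., 2026], conditional dominance for greedy teachers [Liu et al., 2017], and convex upper bounds for loss-based selection [Das et al., 2024]. We know of no earlier worst-case lower bound for Eq. 1 on concave returns. App. A discusses these works and credits the techniques we borrow.

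## 3 Concave Instances and the Selection Flows

**The Instances.** The prompt space $\mathcal X$ is a finite disjoint union of compact intervals and points, and $d_0$ has full support. The parameter region $\Theta\subset\mathbb R^d$ is compact and convex. In a *concave instance*, $J_x(\theta)\in(0,1)$ is jointly smooth in $(x,\theta)$ and concave in $\theta$ on $\Theta$. The start $\theta_0$ and a maximizer $\theta^*$ of $J$ over $\Theta$ lie in the interior. Every such instance is an RLVR problem: take two responses and a binary verifier, and let the correct response have probability $J_x(\theta)$.

An instance is *strict* if every $\nabla^2J_x$ is negative definite on $\Theta$ and vanilla flow stays in the interior. We write
$$F=J(\theta^*)-J,\qquad W=\|\nabla J\|^2,\qquad \rho_x=\frac{\langle\nabla J_x,\nabla J\rangle}{W},\qquad \rho=\max_x\rho_x .$$
We call $F$ the *gap* and $\langle\nabla J_x,\nabla J\rangle$ the *alignment* of $x$. The *conflict* of the instance is
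$$\max_{x\in\mathcal X,\ \theta\in\Theta}\ \big[J_x(\theta)-J_x(\theta^*)\big]\in[0,1).$$
It is zero exactly when $\theta^*$ maximizes every prompt return.

**The Flows.** The vanilla flow $\theta^{(e)}$ has velocity $\nabla J$, the greedy flow $\theta^{(g)}$ has velocity $\nabla J_{x^*}$, and the normalized flow $\theta^{(i)}$ has velocity $\nabla J_{x^*}/\rho$. The *best-of-$B$ flow* $\theta^{(B)}$ has velocity $\mathbb E\,\nabla J_{\hat x}$, where $\hat x$ has the largest alignment among $B$ independent draws from $d_0$. It is the mean dynamics of GPF's tournament with exact gradients and alignments. The case $B=1$ is vanilla, and $B=\infty$ denotes greedy. A flow stops if its gap reaches zero.

**The Assumptions of GPF.** GPF's dominance theorem uses five conditions:

- **A1.** $\nabla\log\pi_\theta$ is bounded and Lipschitz, and the flows have unique solutions.
- **A2 (level-speed).** On each level set of $J$, the ratio $\langle\nabla W,\nabla J\rangle/W^2$ is Lipschitz in $\log W$, with a common constant.
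- **A3 (steering).** With $\nabla J_{x,\perp}=\nabla J_x-\rho_x\nabla J$, whenever $\rho_x\ge\rho_{x'}$,
$$\lambda(\rho_x-\rho_{x'})-\epsilon_c\le\frac{\langle\nabla W,\nabla J_{x,\perp}-\nabla J_{x',\perp}\rangle}{W^2}\le\Lambda(\rho_x-\rho_{x'})+\epsilon_c .$$
- **A4.** $\rho\ge\rho_{\min}>1$.
- **A5.** $W\ge2\nu F$ for some $\nu>0$.

It also requires $\lambda(\rho_{\min}-1)>\epsilon_c$. By compactness and strong concavity, every strict instance satisfies A5 and the bounds in A1 on $\Theta$.

## 4 One Extra Parameter Dictates the Selection

**Schedules.** We first describe trajectories driven by an arbitrary ranking of the prompts. Fix $B\in\{2,3,\dots,\infty\}$ and a smooth function $V_t(x)$ on $[0,T]\times\mathcal X$. Let $P_t$ be the law of the prompt with the largest $V_t$ among $B$ draws. For $B=\infty$, let it be the point mass at the maximizer.

**Definition 1 (Schedule).** *A schedule consists of such a $V$ and a smooth curve $\gamma:[0,T]\to\operatorname{int}\Theta$ starting at $\theta_0$, with*
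$$\dot\gamma(t)=\mathbb E_{P_t}\nabla J_x(\gamma(t)),\qquad \mathbb E_{d_0}V_t=0,\qquad \mathbb E_{P_t}V_t=1. \tag{3}$$
*The ranking must be nondegenerate. For $B<\infty$, this means that $\mathcal X$ consists of intervals, $d_0$ is uniform, and $\partial_xV_t>0$. For $B=\infty$, it means that $V_t$ has a unique maximizer, which lies in an interval and has $\partial_x^2V_t<0$.*

The last two conditions in Eq. 3 only normalize $V_t$. The ranking need not be related to the alignments.

**Theorem 1 (Lifting).** *Consider a schedule on a strict instance. Suppose that, for a constant $\rho_0>1$,*
$$v(t):=\frac{\mathrm d}{\mathrm dt}J(\gamma(t))>\rho_0\,W(\gamma(t))\qquad\text{on }[0,T]. \tag{4}$$

*(a) There is a strict instance $\widetilde J_x(\theta,z)$ on $\Theta\times[-z_0,z_0]$, with start $(\theta_0,0)$ and maximizer $(\theta^*,0)$, whose best-of-$B$ flow has the unique solution $(\gamma(t),0)$. The vector field is Lipschitz near this curve, and $\frac{\mathrm d}{\mathrm dt}\widetilde J=\rho_0\widetilde W$ along it. Moreover, $\widetilde J_x(\theta,0)=J_x(\theta)$, and $\sup|\widetilde J_x(\theta,z)-J_x(\theta)|$ can be made arbitrarily small.*

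*(b) If $B=\infty$, the same conclusions hold for an instance with two added parameters on which A3 holds along the curve, with $\epsilon_c=0$ and $\lambda>0$.*

The proof in App. B gives each prompt a slope in the new direction $z$. These slopes have a positive population mean, so they affect the alignments. They have mean zero under $P_t$, so the flow never moves in $z$. A stiff quadratic term in $z$ preserves concavity.

**Interpretation.** Part (b) reflects what A3 measures. It compares the growth of $W$ with what vanilla would achieve *from the same point*. The lifted trajectory runs beside a stiff ridge, where vanilla would lose gradient norm immediately. The comparison is therefore favorable wherever the trajectory leads.

## 5 The Exact Worst Case of the Greedy Oracle

For $D,\Delta,\sigma>0$ and $\rho_{\min}\ge1$, define
$$\Phi(t)=\Big[\frac1\Delta+\frac{\rho_{\min}}{2\sigma}\log\Big(1+\frac{2\sigma t}{D^2}\Big)\Big]^{-1}. \tag{5}$$
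Call a concave instance *admissible* if $\|\theta_0-\theta^*\|\le D$, $F(\theta_0)\le\Delta$, and its conflict is at most $\sigma$.

**Theorem 2 (Exact Worst Case).**

*(a) On an admissible instance, greedy and normalized trajectories that stay in $\Theta$ and along which $\rho\ge\rho_{\min}$ satisfy*
$$F(\theta_t^{(g)})\le\Phi(t),\qquad F(\theta_t^{(i)})\le\Phi(t/\rho_{\min}).$$
*Every best-of-$B$ trajectory in $\Theta$ satisfies the first bound with $\rho_{\min}=1$.*

*(b) Suppose $\rho_{\min}>1$ and $\sigma+\rho_{\min}\Delta\le1$. For all $T,\varepsilon>0$, there is a strict admissible instance on which both trajectories are unique, stay in $\Theta$, and satisfy*
$$F(\theta_t^{(g)})\ge\Phi(t)-\varepsilon,\qquad F(\theta_t^{(i)})\ge\Phi(t/\rho_{\min})-\varepsilon\qquad(0\le t\le T).$$
*The instance satisfies A1 and A5. Along both trajectories, $\rho\equiv\rho_{\min}$ and A3 holds with $\epsilon_c=0$. Its dimension and regularity constants may depend on all the parameters, including $T$ and $\varepsilon$.*

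Our proof in App. C makes the inequalities behind part (a) nearly tight at once. The gap is a smoothed maximum of rescaled coordinates. The schedule keeps raising fresh coordinates to the current maximum. This barely affects the gap, but increases the distance to the optimum as fast as the conflict permits. Thm. 1 then makes the schedule greedy.

**Greedy versus Vanilla.** Vanilla reaches gap $\varepsilon<\Delta$ by time $D^2(1/\varepsilon-1/\Delta)$. In the range of part (b), the worst-case time for greedy is
$$\frac{D^2}{2\sigma}\Big[\exp\Big(\frac{2\sigma}{\rho_{\min}}\Big(\frac1\varepsilon-\frac1\Delta\Big)\Big)-1\Big],$$
and the normalized flow takes $\rho_{\min}$ times as long. For $\varepsilon\gg\sigma/\rho_{\min}$, greedy improves the vanilla guarantee by nearly the factor $\rho_{\min}$. Below that scale, its worst-case time grows exponentially.

**The Role of Level-Speed Regularity.** GPF's proof invokes A3 and A4 only along the greedy orbit. Our instances meet both there, and still violate dominance when $T$ is large and $\varepsilon$ is small. Hence A2 is indispensable to that argument, and strong concavity of every return cannot replace it.

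## 6 Finite Candidate Pools

### 6.1 Two Candidates Suffice

The instances of Thm. 2 use rare prompts and uncontrolled curvature. One might hope that bounded curvature restores a polynomial rate. A small pool might also help, since best-of-two selection at most doubles the probability of any set of prompts. Neither is enough.

**Theorem 3 (Every Pool Size).** *There are absolute constants $C,F_0>0$ with the following property. For every $B\in\{2,3,\dots,\infty\}$ and $T\ge1$, there is a strict instance with*

- *at most $2\log(e+6T)+3$ parameters and a uniform prompt distribution,*
- *$J_x\in[0.3,0.7]$ and $\|\nabla J_x\|,\|\nabla^2J_x\|\le C$ on $\Theta$,*
- *$\|\theta_0-\theta^*\|\le1$ and $F(\theta_0)=F_0$.*

*On $[0,T]$, its best-of-$B$ trajectory is unique, stays in $\Theta$, and has $\frac{\mathrm d}{\mathrm dt}J=2W$. Nevertheless,*
$$F(\theta_t^{(e)})\le F_0\,e^{-t/8},\qquad F(\theta_t^{(B)})\ge\frac{F_0}{\log(e+6t)}\qquad(0\le t\le T). \tag{6}$$
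*For $B=\infty$, the lower bound also holds for the normalized flow.*

With $D=\sigma=1$, Thm. 2(a) gives $F(\theta_t^{(B)})\le2/\log(1+2t)$. The worst-case order is therefore $1/\log t$ for every $B\ge2$, compared with $O(1/t)$ for $B=1$.

See App. D for the proof. Before lifting, $J$ is a quadratic whose axes have geometrically increasing lengths. Vanilla moves straight down a short axis. The schedule rotates the error from each axis into the next, removing only a fraction of about $1/k$ of the gap during the $k$-th rotation.

### 6.2 Softmax Policies and the Sampled Tournament

**Proposition 4 (Finite Approximations).** *Take an instance from Thm. 2(b), with $B=\infty$, or from Thm. 3. Let $\varepsilon>0$.*

*(a) There is a concave instance with finitely many equally likely prompts, a log-linear softmax policy on finitely many responses, and a binary verifier, whose vanilla and best-of-$B$ gaps are within $\varepsilon$ of the original ones on $[0,T]$. This holds for every solution, including Filippov solutions.*

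*(b) Run GPF's leave-one-out tournament (its Alg. 1) on the original $B=\infty$ instance. Choose a sufficiently small constant learning rate $\mu$, then a sufficiently large batch, then sufficiently many rollouts. With probability at least $1-\varepsilon$, the gap at every step $k\le T/\mu$ is within $\varepsilon$ of $F(\theta^{(g)}_{k\mu})$.*

The proof in App. E uses the Lipschitz property in Thm. 1. It gives no size estimates, and part (a) need not preserve A3 or the constants in A1.

## 7 Conclusions, Discussions, and Limitations

**Conclusion.** For bounded concave returns, being faster than vanilla at every point guarantees logarithmic convergence and, in the worst case, nothing more. The conflict between prompts sets the accuracy at which the guarantee deteriorates.

**The Origin of the Observed Gain.** GPF asks whether beneficial steering follows from general properties of per-sample gradients. Our results show that boundedness, smoothness, and concavity do not imply a benefit. Nor does verifying A3 along the greedy run. An explanation of its experiments must use further structure.

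**Limitations.** These are worst-case constructions, and they do not contradict GPF's theorems or experiments. Their dimension grows with the horizon. We verify A3 and A4 along the greedy trajectory, and do not claim them on all of $\Theta$. Our result for small pools assumes exact alignments; noisy leave-one-out scoring is covered only for large batches.

## REFERENCES

[1] Anonymous. Greedy-prompt policy gradient flow. Submission to ICLR 2027, 2026.

[2] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 2022.

[3] R. Das, X. Chen, B. Ieong, P. Bansal, and S. Sanghavi. Understanding the training speedup from sampling with approximate losses. *ICML*, 2024.

[4] S. Fan, A. Abdollahpoorrostam, and M. Jaggi. OptiSelect: How does the optimizer shape data curriculum? arXiv:2610.03432, 2026.

[5] N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

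[6] J. Klusowski and J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[7] W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. Smith, J. Rehg, and L. Song. Iterative machine teaching. *ICML*, 2017.

[8] F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. Stich, and M. Jaggi. On matching pursuit and coordinate descent. *ICML*, 2018.

[9] N. Loizou, S. Vaswani, I. Laradji, and S. Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. *AISTATS*, 2021.

[10] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] A. Veretennikov and E. Veretennikova. On partial derivatives of multivariate Bernstein polynomials. *Siberian Advances in Mathematics*, 2016.

[12] J. T. Wang, T. Wu, D. Song, P. Mittal, and R. Jia. GREATS: Online selection of high-quality data for LLM training in every iteration. *NeurIPS*, 2024.

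[13] N. Yang, W. Du, W. Sun, S. Welleck, and Y. Yang. GradAlign: Gradient-aligned data selection for LLM reinforcement learning. arXiv:2602.21492, 2026.

## A Other Related Work

**Gradient and Loss Selection.** Selection by gradient alignment is used in supervised training [Wang et al., 2024] and in RLVR [Yang et al., 2026]. Fan et al. [2026] quantify its one-step gain under a Gaussian model. Das et al. [2024] select the largest loss from a pool. Their convex upper bound improves on that of SGD early in training but has an error floor. That rule need not improve the objective at each moment, whereas Eq. 1 never worsens it. Liu et al. [2017] study a teacher that knows $\theta^*$ and greedily reduces the distance to it. Their teaching-monotonicity condition plays a role similar to A2.

**Greedy Descent.** Convex rates for matching pursuit and steepest coordinate descent are stated in terms of a level-set radius [Locatello et al., 2018]. Matching pursuit in Hilbert space has sharp polynomial lower bounds [Klusowski & Siegel, 2023]. These methods use a fixed dictionary. Here the candidates vary with $\theta$ and must average to $\nabla J$.

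**Techniques.** The upper bound is the standard distance-and-gap argument of convex optimization. The conflict is a uniform version of the optimal objective difference of Loizou et al. [2021]. Maxima of coordinates are classical hard functions [Nemirovski & Yudin, 1983], and Harvey et al. [2019] accumulate error in fresh coordinates of a related function. Bolte & Pauwels [2022] build smooth convex counterexamples by prescribing the geometry first. The toy example in GPF's App. G uses an orthogonal direction to increase future gradient norm; our schedules use orthogonal motion to decrease it.

## B Proofs: Lifting

### B.1 Dictating the Ranking

**The Construction.** Evaluating gradients at $\gamma(t)$, set
$$\zeta(t)=\sqrt{v/\rho_0-W}>0,\qquad N_x(t)=\frac{v/\rho_0+(1-1/\rho_0)\,v\,V_t(x)-\langle\nabla J_x,\nabla J\rangle}{\zeta(t)}. \tag{7}$$
The alignment has mean $W$ under $d_0$ and mean $v$ under $P_t$. Eq. 3 therefore gives
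$$\mathbb E_{d_0}N_x=\zeta,\qquad \mathbb E_{P_t}N_x=0. \tag{8}$$
Since $v>0$, the map $t\mapsto F(\gamma(t))$ is a diffeomorphism onto a compact interval in $(0,\infty)$. Define $n_x(F(\gamma(t)))=N_x(t)$. Extend $n_x$, jointly smoothly with $x$, to a function with compact support in $(0,\infty)$. Put $m_x=n_x\circ F$, $\bar n=\mathbb E_{d_0}n_x$, and
$$\widetilde J_x(\theta,z)=J_x(\theta)+z\,m_x(\theta)-\tfrac K2z^2. \tag{9}$$

**Concavity.** By compactness, there are a positive definite quadratic form $Q$ and a constant $A\ge1$ such that, for all $x$, $\theta\in\Theta$, and $h\in\mathbb R^d$,
$$\begin{gathered}h^\top\nabla^2J_xh\le-Q(h),\qquad |m_x|\le A,\qquad |n_x'(F)|\le A,\\ |\langle\nabla m_x,h\rangle|\le A\sqrt{Q(h)},\qquad |h^\top\nabla^2m_xh|\le A\,Q(h).\end{gathered} \tag{10}$$
Take $K\ge8A^2$ and $z_0=2A/K$. For $|z|\le z_0$, the second derivative of $\widetilde J_x$ in direction $(h,b)$ is at most
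$$-\tfrac34Q(h)+2A|b|\sqrt{Q(h)}-Kb^2\ \le\ -\tfrac12Q(h)-\tfrac K2b^2. \tag{11}$$
Also $|\widetilde J_x-J_x|\le4A^2/K$, so the returns lie in $(0,1)$ for large $K$. Since $m_x$ vanishes near $\theta^*$, the point $(\theta^*,0)$ is stationary and hence is the maximizer.

The lifted vanilla flow is
$$\dot\theta=(1-z\,\bar n'(F))\,\nabla J,\qquad \dot z=\bar n(F)-Kz. \tag{12}$$
Thus $|z|\le A/K<z_0$, and $\theta$ traverses the original vanilla orbit in the forward direction. The lifted instance is therefore strict.

**The Trajectory.** At $(\gamma(t),0)$, we have $\nabla\widetilde J_x=(\nabla J_x,N_x)$ and $\nabla\widetilde J=(\nabla J,\zeta)$. Hence
$$\widetilde W=v/\rho_0,\qquad \langle\nabla\widetilde J_x,\nabla\widetilde J\rangle=\widetilde W\,\big[1+(\rho_0-1)V_t(x)\big]. \tag{13}$$
The alignments rank the prompts exactly as $V_t$ does, so the winner has law $P_t$. By Eqs. 3 and 8, the velocity is $(\dot\gamma,0)$. The objective grows at rate $v=\rho_0\widetilde W$.

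**Uniqueness.** Let $a_x(w)$ be the lifted alignment at a point $w$ near $(\gamma(t),0)$. It is jointly smooth in $(x,w)$.

If $B=\infty$, nondegeneracy confines all maximizers to a small interval on which $x\mapsto a_x(w)$ is strongly concave. The maximizer is then unique and Lipschitz in $w$.

If $B<\infty$, then $\partial_xa_x(w)$ is bounded below by a positive constant. The distribution function $G_w(r)$ of the alignment is therefore Lipschitz in $(r,w)$. The winner has density $B\,G_w(a_x(w))^{B-1}$ with respect to $d_0$, which is Lipschitz in $w$.

In both cases the vector field is Lipschitz near the curve, so the solution is unique. The same holds for the normalized field, whose solution is $(\gamma(t/\rho_0),0)$. This proves part (a).

### B.2 Enforcing the Steering Assumption

Let $B=\infty$. Along the lifted curve, Eq. 13 gives $\rho_x=1+(\rho_0-1)V_t(x)$. Define
$$S_x(t)=\langle\nabla\widetilde W,\nabla\widetilde J_x-\rho_x\nabla\widetilde J\rangle,$$
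which has mean zero under $d_0$. By Eq. 11, its value at the winner is
$$S_*(t)=\frac{\mathrm d\widetilde W}{\mathrm dt}-2\rho_0\,\nabla\widetilde J^\top\nabla^2\widetilde J\,\nabla\widetilde J\ \ge\ \frac{\dot v}{\rho_0}+\rho_0K\zeta^2 .$$
Neither $v$ nor $\zeta$ depends on $K$. We may therefore fix $K$ so large that $S_*>0$ on $[0,T]$.

Define $k_x(F(\gamma(t)))=(S_*V_t(x)-S_x)/(2\zeta)$. This has mean zero and vanishes at the winner. Extend it as we extended $n_x$, and subtract its mean so that $\mathbb E_{d_0}k_x\equiv0$. Set
$$\widehat J_x(\theta,z,\omega)=\widetilde J_x(\theta,z)+\omega\,\big[z+k_x(F(\theta))\big]-\tfrac{K_2}2\omega^2,\qquad|\omega|\le2z_0/K_2 .$$
For large $K_2$, the calculation in Eq. 11 again gives negative definite Hessians. The returns change by $O(1/K_2)$.

The population objective is $\widehat J=\widetilde J+\omega z-K_2\omega^2/2$, with maximizer $(\theta^*,0,0)$. Its vanilla flow has the same $\theta$-equation as Eq. 12, together with $\dot z=\bar n(F)-Kz+\omega$ and $\dot\omega=z-K_2\omega$. Up to any first exit time, this gives $|\omega|\le z_0/K_2$ and $|z|\le(A+z_0/K_2)/K<z_0$. No exit occurs, and the instance is strict.

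On the curve $z=\omega=0$, we have $\partial_\omega\widehat J=0$, so the alignments are unchanged. The winner has zero $\omega$-velocity. The curve is thus still the greedy trajectory, and the uniqueness argument applies unchanged. Finally,
$$\widehat W=\|\nabla_\theta\widetilde J\|^2+(\partial_z\widetilde J+\omega)^2+(z-K_2\omega)^2$$
has gradient $(\nabla\widetilde W,2\zeta)$ on the curve. Therefore
$$\langle\nabla\widehat W,\nabla\widehat J_{x,\perp}\rangle=S_x+2\zeta k_x=\frac{S_*}{\rho_0-1}\,(\rho_x-1).$$
So A3 holds with $\epsilon_c=0$, where $\lambda$ and $\Lambda$ are the minimum and maximum of the positive continuous function $S_*/((\rho_0-1)\widehat W^2)$ on $[0,T]$. ∎

## C Proofs: The Exact Worst Case

### C.1 The Upper Bound

Let $r_t=\|\theta_t-\theta^*\|$. Concavity gives
$$\langle\nabla J_x(\theta),\theta-\theta^*\rangle\le J_x(\theta)-J_x(\theta^*)\le\sigma,\qquad F(\theta)\le\sqrt{W(\theta)}\,\|\theta-\theta^*\| .$$
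For greedy, the first inequality gives $r_t^2\le D^2+2\sigma t$. While $F>0$, the second gives, almost everywhere,
$$\frac{\mathrm d}{\mathrm dt}\frac1F=\frac{\rho W}{F^2}\ge\frac{\rho_{\min}}{D^2+2\sigma t}.$$
Integration yields $F\le\Phi(t)$.

For the normalized flow, $r_t^2\le D^2+2\sigma t/\rho_{\min}$ and $\frac{\mathrm d}{\mathrm dt}(1/F)\ge1/r_t^2$. Integration yields $F\le\Phi(t/\rho_{\min})$.

A best-of-$B$ velocity is an average of prompt gradients with alignment at least $W$, so the greedy argument applies with $\rho_{\min}=1$. For vanilla, $r_t\le D$ gives the usual bound $1/F\ge1/\Delta+t/D^2$.

### C.2 The Lower Bound

**The Target Gap.** Choose $0<\sigma_1<\sigma$ and $\rho_1>\rho_{\min}$ with $\sigma_1+\rho_1\Delta<1$. Let $g$ be Eq. 5 with $(\sigma_1,\rho_1)$ in place of $(\sigma,\rho_{\min})$. We take these parameters close enough that $g\ge\Phi-\varepsilon/2$ on $[0,T]$. Define
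$$M(t)=\frac{D^2+2\sigma_1t}{g(t)^2},\qquad\text{so that}\qquad \dot M>0,\qquad \dot g=-\frac{\rho_1}M .$$

**The Curve.** Take smooth functions $\psi_1,\dots,\psi_m\ge0$ on $\mathbb R$, each supported in an interval of length $\delta$. Let their sum be at most $1$ everywhere and equal to $1$ on $[0,T]$. For small $\eta>0$, put
$$h_0=M(0)-m\eta>0,\qquad h_j(t)=\eta+\int_0^t\psi_j\dot M\quad(j\ge1).$$
For $j=0,\dots,m$, set
$$\mu_j=h_j(\infty),\qquad \phi_j=\sqrt{h_j/\mu_j}\in(0,1],\qquad \gamma_j=g\sqrt{h_j}.$$
On $[0,T]$, we have $\sum_jh_j=M$. Hence $\|\gamma\|^2=D^2+2\sigma_1t$ and $\langle\dot\gamma,\gamma\rangle=\sigma_1$.

Call $j$ *finished* at time $t$ if $\phi_j(t)=1$. Index $0$ is always finished. A finished index $j\ge1$ has $\psi_j=0$ on $[t,\infty)$, so every finished index has $\dot\phi_j(t)=0$. Let $M_{\rm fin}(t)$ be the sum of $\mu_j$ over the finished indices. Taking $\delta$ small and then $\eta$ small gives, uniformly on $[0,T]$,
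$$M_{\rm fin}(t)\ge M(t)-o(1),\qquad \sum_j\sqrt{h_j(t)\mu_j}\le M(t)+o(1). \tag{14}$$
For the first bound, an unfinished $\psi_j$ vanishes before $t-\delta$. The unfinished $h_j(t)$ therefore sum to at most $m\eta+\delta\max_{[0,T]}\dot M$. For the second, an index whose $\psi_j$ vanishes on $[0,t]$ contributes $\sqrt{\eta\mu_j}$. Every other $\psi_j$ vanishes after $t+\delta$, so the remaining $\mu_j$, including $\mu_0$, sum to at most $M(t+\delta)$.

Write $y_j=\theta_j/\sqrt{\mu_j}$, and let $\Theta_0$ be the box $0\le y_j\le\Delta$. It contains the origin and the curve, on which $y_j=g\phi_j$. Since $\dot\gamma_j\ge\dot g\sqrt{h_j}$, every $\theta\in\Theta_0$ satisfies
$$\langle\dot\gamma,\gamma-\theta\rangle\le\sigma_1+|\dot g|\,\Delta\sum_j\sqrt{h_j\mu_j}\le\sigma_1+\rho_1\Delta+o(1).$$
We can therefore fix $\delta$, $\eta$, a constant $c_0>0$, and a box $\Theta$ containing $\Theta_0$ in its interior such that, for all $t\le T$ and $\theta\in\Theta$,
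$$\langle\dot\gamma(t),\gamma(t)-\theta\rangle\le1-c_0,\qquad \max_j|y_j|\le1-c_0,\qquad \frac{\rho_{\min}}{M_{\rm fin}(t)}\le\frac{\rho_1}{M(t)}-c_0. \tag{15}$$

**The Population Objective.** Let
$$Z(\theta)=\sum_j\mu_j\cosh(\beta y_j),\qquad F=\frac1\beta\log\frac{Z(\theta)}{Z(0)},\qquad J=1-\frac{c_0}2-F .$$
In the coordinates $y$, the Hessian of $F$ is $\beta$ times the covariance of a distribution with full support on $\{\pm e_j\}$. It is thus positive definite. Also $0=F(0)\le F\le\max_j|y_j|$. Consequently $\theta^*=0$, $F(\gamma(0))\le\Delta$, and $J\in(0,1)$ on $\Theta$. Vanilla shrinks each coordinate without changing its sign, so it stays in $\Theta_0$.

On the curve, let $p_j=\partial F/\partial y_j=\mu_j\sinh(\beta g\phi_j)/Z$. Since $\sum_jp_j\le1$ and $Z\ge M_{\rm fin}\cosh(\beta g)$,
$$W=\sum_j\frac{p_j^2}{\mu_j}\le\max_j\frac{p_j}{\mu_j}\le\frac1{M_{\rm fin}}. \tag{16}$$
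Now let $\beta\to\infty$. The bound $Z\ge\mu_0\cosh(\beta g)$ gives three limits, uniformly in $t$: $F(\gamma)\to g$, $\sum_jp_j\to1$, and $\sum_{j:\phi_j\le1-\tau}p_j\to0$ for each $\tau>0$. By compactness, $\dot\phi_j$ is uniformly small wherever $\phi_j$ is close enough to $1$. Hence, uniformly,
$$v=-\dot g\sum_jp_j\phi_j-g\sum_jp_j\dot\phi_j\ \longrightarrow\ \frac{\rho_1}M .$$
By Eqs. 15 and 16, we may fix $\beta$ so that $v>\rho_{\min}W$ and $F(\gamma)\ge\Phi-\varepsilon$ on $[0,T]$.

**The Prompts.** For $\kappa>0$, the function
$$H(u)=(1+\kappa)\,\kappa\log\big(1+\kappa^{-1}e^{u/\kappa}\big)$$
is smooth, positive, and convex, with $H'(0)=1$. As $\kappa\to0$, it converges to $\max(u,0)$ uniformly on bounded sets. For $s\in[0,T]$, define
$$J_s(\theta)=1-H\big(\langle\dot\gamma(s),\gamma(s)-\theta\rangle\big)-\kappa\|\theta-\gamma(s)\|^2 .$$
This return is strongly concave, is less than $1$, and has $\nabla J_s(\gamma(s))=\dot\gamma(s)$. For small $\kappa$, Eq. 15 makes it positive on $\Theta$. Also $J_s(0)\to1-\sigma_1$ uniformly in $s$. We may thus fix $\kappa$ so that these prompts have conflict strictly below $\sigma$.

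Spread mass $w$ uniformly over them. Give mass $1-w$ to one further prompt $\circ$, with
$$J_\circ=\frac1{1-w}\Big(J-\frac wT\int_0^TJ_s\,\mathrm ds\Big).$$
The population return is exactly $J$. As $w\to0$, $J_\circ\to J$ in $C^2(\Theta)$. For small $w$, it is therefore strongly concave, lies in $(0,1)$, and has conflict below $\sigma$.

**The Lift.** Rank prompt $s$ by $-(s-t)^2$ and prompt $\circ$ by $-1$, and normalize affinely as in Eq. 3. The winner is $s=t$, so this is a schedule for $B=\infty$. It satisfies Eq. 4 with $\rho_0=\rho_{\min}$.

Apply Thm. 1(b), changing the returns so little that the conflict stays below $\sigma$. The initial distance remains $D$, and gaps along the curve are unchanged. Greedy follows $\gamma(t)$, and normalized greedy follows $\gamma(t/\rho_{\min})$. This proves Thm. 2(b). ∎

## D Proofs: Every Pool Size

**The Quadratic.** Let $a=1/200$, $d=\lceil2\log(e+6T)\rceil+1$, and $y_k=e^{-k/2}\theta_k$ for $k=1,\dots,d$. Define
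$$F=\tfrac12\|y\|^2,\qquad J=\tfrac12-F,\qquad \ell_k=1500\,a\sqrt k\,y_k,\qquad \Theta=\Big\{\sum_k\sqrt k\,|y_k|\le2a\Big\}.$$
Every prompt will have a return $J_\xi=J+\sum_k\xi_k\ell_k$ with $\xi\in[-1,1]^d$. On $\Theta$, we have $F\le2a^2$ and $\sum_k|\ell_k|\le0.075$. Hence $J_\xi\in[0.4,0.6]$.

**The Curve.** Fix a smooth nondecreasing $\varphi:[0,1]\to[0,\pi/2]$ with $\varphi'\le2$, equal to $0$ near $0$ and to $\pi/2$ near $1$. For $s\in[k,k+1]\subset[1,d]$, let
$$y(s)=\frac a{\sqrt s}\big(\cos\varphi(s-k)\,e_k+\sin\varphi(s-k)\,e_{k+1}\big).$$
This curve is smooth. It is interior to $\Theta$, because $\sum_k\sqrt k\,|y_k|\le\sqrt3\,a$.

Let $\gamma$ traverse it from $s=2$ to $s=d-1$ at speed $\dot s=12se^{-s}$. Since $u\le e^{u/2}$,
$$t=\int_2^s\frac{e^u}{12u}\,\mathrm du\ge\frac{e^{s/2}-e}6 .$$
The traversal therefore lasts at least $T$. With $F_0=a^2/4$, it satisfies
$$F(\gamma(t))=\frac{a^2}{2s}\ge\frac{F_0}{\log(e+6t)}. \tag{17}$$
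Its initial gap is $F_0$, and its initial distance to $\theta^*=0$ is $ea/\sqrt2<1$.

Along the curve, $v=12Fe^{-s}$ and $W=\sum_ke^{-k}y_k^2\le2eFe^{-s}$. Thus Eq. 4 holds with $\rho_0=2$, and
$$\zeta^2=v/2-W\ge\tfrac12Fe^{-s}. \tag{18}$$
Direct differentiation gives
$$\dot\gamma=\nabla J+\sum_kc_k(s)\nabla\ell_k,\qquad c_k(s)=\frac{12se^{k-s}y_k'(s)+y_k(s)}{1500\,a\sqrt k}. \tag{19}$$
Only the at most two indices with $|k-s|<1$ contribute. For these, $|y_k'|\le2.5a/\sqrt s$ and $s\le2k$. The numerator is then at most $(30e+1)a\sqrt s\le120a\sqrt k$ in absolute value. Hence $\|c(s)\|_1\le1/6$.

It remains to find prompts and a ranking under which $\xi$ has population mean $0$ and winner mean $c(s)$.

**Finite Pools.** For $B<\infty$, let $(\xi,u)$ be uniform on $\{\pm1\}^d\times[0,1]$, with return $J_\xi$. Put
$$\kappa_B=\frac{B-1}{B+1}\ge\frac13,\qquad \alpha=\frac{\langle\xi,c(s)\rangle}{\kappa_B}\in\Big[-\frac12,\frac12\Big].$$
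Let $q\in[0,1]$ solve $q+\alpha(q^2-q)=u$, and set $V=(2q-1)/\kappa_B$. The derivative of the left side in $q$ lies in $[1/2,3/2]$. So $q$ is smooth in $(\alpha,u)$, and $\partial_uV>0$.

The pair $(\xi,q)$ has density $1+\alpha(2q-1)$ with respect to the uniform law. Since $\alpha$ has mean zero, $q$ is uniform. The largest of $B$ copies of $q$ has mean $B/(B+1)$, so $2q-1$ has mean $\kappa_B$ at the winner. This gives the normalization in Eq. 3.

It also shows that the winner's $\xi$ has density $1+\alpha\kappa_B=1+\langle\xi,c(s)\rangle$, and hence mean $c(s)$. By Eq. 19, we have a schedule.

**The Oracle.** For $B=\infty$, let $(\pm,u)$ be uniform on $\{\pm\}\times[1,d]$, with return $J_{\pm c(u)}$. Rank $(+,u)$ by $1/(1+(u-s)^2)$ and $(-,u)$ by $0$. The winner is $(+,s)$, as required. The ranking has maximum $1$ and mean at most $1/2$. Its affine normalization $V$ and the first two $s$-derivatives of $V$ are therefore bounded by absolute constants.

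**Absolute Constants.** We show that $A$ in Eq. 10 can be chosen independently of $B$ and $T$. All the formulas above, and Eq. 7, make sense for $s\in[1,d]$. Call a function of $s$ *tame* if it and its first two derivatives are bounded by $C_1s^{C_1}$, with $C_1$ independent of $B$, $d$, and $x$.

Because only indices with $|k-s|<1$ contribute, the functions $c_k$, $V$, $e^sv$, $e^sW$, and
$$e^s\langle\nabla J_\xi,\nabla J\rangle=e^sW-1500\,a\sum_k\xi_k\sqrt k\,e^{s-k}y_k$$
are tame. Eq. 18 gives $e^s\zeta^2\ge a^2/(4s)$, so $(e^s\zeta^2)^{-1/2}$ is also tame. By Eq. 7, $N_x$ is $e^{-s/2}$ times a tame function.

Multiply $N_x$ by a smooth cutoff in $s$ that equals $1$ on $[2,d-1]$, vanishes near $1$ and $d$, and has first two derivatives bounded by an absolute constant. Substituting $s=a^2/(2F)$ defines the extension $n_x(F)$. The first two derivatives of $s$ in $F$ are polynomial in $s$, and $e^{-s/2}$ dominates every polynomial. Hence $n_x$, $n_x'$, and $n_x''$ are bounded by an absolute constant.

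Take $Q(h)=\sum_ke^{-k}h_k^2=h^\top\nabla^2F\,h$. On $\Theta$, we have $|\langle\nabla F,h\rangle|\le\sqrt{2F\,Q(h)}\le\sqrt{Q(h)}$. The chain rule then gives Eq. 10 with an absolute $A$.

Lift with $K=40A^2$. The returns change by at most $0.1$. Their gradients and Hessians are bounded by an absolute constant, because $Q(h)\le\|h\|^2$ and $\sum_kke^{-k}<\infty$. There are $d+1\le2\log(e+6T)+3$ parameters.

**The Two Rates.** Thm. 1 and Eq. 17 give the lower bound in Eq. 6. For $B=\infty$, the normalized flow follows $\gamma(t/2)$, so its gap is no smaller.

The start lies on the $e_2$-axis. By Eq. 12, the lifted vanilla flow stays in the $(\theta_2,z)$-plane, which contains the maximizer. By Eq. 11, the objective is $(e^{-2}/2)$-strongly concave there. Its gap is therefore at most $F_0\exp(-t/e^2)\le F_0e^{-t/8}$. This proves Thm. 3. ∎

## E Proofs: Finite Approximations

**Stability.** We now write $J_x$, $\Theta$, and $d$ for the lifted instance. By App. B, its selection field $b$ is Lipschitz on a compact neighborhood $\mathcal U\subset\operatorname{int}\Theta$ of the trajectory, say with constant $L$. We may take the ranking to be nondegenerate throughout $\mathcal U$.

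Suppose a curve from $\theta_0$ has velocity within $\eta$ of $b$ while it is in $\mathcal U$. By Grönwall's inequality, it stays within $\eta Te^{LT}$ of the trajectory. For small $\eta$, it therefore remains in $\mathcal U$ up to time $T$. The same holds for discrete updates with step $\mu$, with $\eta+O(\mu)$ in place of $\eta$.

**Softmax Policies.** Put $p_j=1/(1+e^{-\theta_j})$ and write $J_x(\theta)=f_x(p)$. Extend $f_x$ smoothly to $[0,1]^d$ with values in $(0,1)$.

A response consists of $N$ independent Bernoulli$(p_j)$ bits for each $j$, followed by a uniform symbol $U\in\{1,\dots,N'\}$. Let $S_j$ count the ones in group $j$. The response probability is proportional to $e^{\langle S,\theta\rangle}$, so the policy is log-linear. The verifier for $x$ accepts when $U\le N'f_x(S/N)$.

As $N'\to\infty$, the return converges in $C^2(\Theta)$ to the Bernstein polynomial $\mathbb Ef_x(S/N)$. For $f\in C^2([0,1]^d)$, these polynomials converge to $f$ uniformly as $N\to\infty$, together with all partial derivatives of order at most two [Veretennikov & Veretennikova, 2016].

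**Finite Prompt Sets.** Choose finite multisets $\mathcal X_n$ whose empirical laws converge weakly to $d_0$. They become dense because $d_0$ has full support. Choose $N$ and $N'$ so that every return in $\mathcal X_n$ is approximated within $1/n$ in $C^2(\Theta)$. For large $n$, the new returns are strongly concave. The population objectives converge in $C^2$, so their maximizers and vanilla trajectories converge. The errors in the alignments tend to zero uniformly.

For $B=\infty$, compactness and uniqueness of the original winner show that every new winner approaches it, uniformly on $\mathcal U$. For $B<\infty$, ties have probability zero under $d_0$. The continuous mapping theorem, applied along any convergent sequence of points in $\mathcal U$, then gives uniform convergence of the fields.

In both cases the new field is eventually within $\eta$ of $b$ on $\mathcal U$. Since $b$ is continuous, so is its Filippov convexification in the interior of $\mathcal U$. Stability proves part (a).

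**The Sampled Tournament.** Fix $\mu$ and $\eta$ small enough for the stability estimate. As the batch grows, it becomes dense in $\mathcal X$, and all leave-one-out means of the exact prompt gradients approach $\nabla J$. For a fixed batch size, all rollout estimates approach the exact gradients as the rollout count grows. These limits hold in probability, uniformly over $\theta\in\mathcal U$, because $\nabla\log\pi_\theta$ is bounded.

The committed direction is therefore within $\eta$ of $b$, except with conditional probability at most $\varepsilon\mu/T$ at each step. A union bound over the steps, followed by stability, proves part (b). ∎
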